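# When Must an Optimal Active Classifier Stop? A Sharp Threshold at $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active classifier pays for each attribute it examines, and pays a penalty if its final answer is wrong. Because money already spent is sunk, an optimal classifier may keep testing long after its bill has passed the penalty. We ask for which prices there is nevertheless a limit on the number of tests, valid for all concepts and distributions. For binary attributes and two classes, we prove that a limit exists if and only if the ratio $R$ of the largest penalty to the cheapest test is less than $R^*=3+2\sqrt2$. As $R$ approaches $R^*$, the best limit grows as $\Theta((R^*-R)^{-1})$, or as $\Theta((R^*-R)^{-1/2})$ when all tests cost the same. The same constant separates easy problems from hard ones. Below it, unrestricted active classifiers can be optimized and learned in polynomial time. At and above it, optimization is NP-hard and efficient learning is W[2]-hard. With arbitrarily many classes, the threshold is exactly $4$.

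**Keywords:** cost-sensitive classification, optimal stopping, decision trees, PAC-learnability

## 1 Introduction

An *active classifier* gathers its own evidence. It requests attribute values one at a time, paying for each, until it is ready to announce a class. It is *optimal* if it minimizes the expected sum of these payments and the penalty for a wrong answer.

Suppose, for example, that a clinic can order any of a large number of yes/no tests at \$100 each, and that a wrong diagnosis costs \$500. How many tests might the optimal protocol order for one patient? It is tempting to answer "at most five". But the price of the first five tests has no bearing on whether a sixth is worthwhile, and an unexpected result can make the case look harder than it did at the start.

Greiner, Grove and Roth [GGR02], who introduced the learning model we use, point out this difficulty. They show that prices bound the *average* number of tests, and observe that sunk costs keep this bound from applying to each instance. Their general learning algorithm therefore requires a hard limit $k$, imposed from outside, and competes only with classifiers that obey it.

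This paper asks when the prices themselves impose such a limit. The answer is a sharp threshold. In the clinic above, no optimal protocol orders more than 11 tests, whatever the disease, the population, or the dependencies among the tests. There is still a finite limit if the penalty is \$582. If it is \$583, there is none.

Section 2 gives the definitions, and Section 3 explains where the constant $3+2\sqrt2\approx5.828$ comes from. Section 4 establishes the threshold, determines how fast the limit diverges, and shows that efficient learning ends at the same point. Section 5 treats more classes and more test outcomes. Sections 6 and 7 discuss earlier work and open questions. Propositions and the corollary are proved in the text, and theorems in the appendix.

## 2 Framework

A *task* consists of a concept $\varphi:\{0,1\}^n\to\{T,F\}$, a distribution $P$ on $\{0,1\}^n$, a cost $c_i>0$ for each attribute $x_i$, and a positive penalty for each kind of error. Correct answers incur no penalty. We write $err_M$ for the largest penalty. The classifier initially sees no attribute values; this is the *empty blocking* of [GGR02].

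An active classifier behaves as a decision tree, however it is represented. Its *cost* is the expected sum of its test costs and penalty, and its *depth* is the largest number of tests on a branch. The class of all active classifiers is $\mathcal A^{all}$, and $\mathcal A^k$ is the class of those with depth at most $k$.

An optimal classifier never buys a test whose outcome is certain, so each of its nodes is reached with positive probability. Each of its subtrees is optimal for the corresponding conditional distribution. We write $V(v)$ for the expected *remaining* cost at node $v$, including the penalty, and call it the *value* of $v$.

**Definition 1 (Price Ratio and Depth)** *The price ratio of a task is $err_M/\min_i c_i$. Let $D(R)$ be the supremum of the depths of optimal classifiers, over all $n$ and all tasks with price ratio at most $R$. Let $D_=(R)$ be the same supremum over tasks whose tests all have equal cost. Put $R^*=3+2\sqrt2$.*

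Ties will not matter: in each of our lower bounds, *every* optimal classifier is deep.

### 2.1 Learning and Optimizing

A learner receives complete labeled instances drawn from $P$. It *PACT-learns* $\mathcal A$ if, with probability at least $1-\delta$, it outputs an efficiently executable classifier in $\mathcal A$ whose cost is within $\epsilon$ of the best in $\mathcal A$. Its running time must be polynomial in $n$, $|\varphi|$, $err_M/\epsilon$ and $1/\delta$. We use the following result.

> **[GGR02, Theorem 7 and Corollary 8]** For each fixed $k$, the class $\mathcal A^k$ is PACT-learnable under empty blocking, for every concept and distribution. This remains true with any finite number of classes.

In the related *optimization problem*, we are given the costs, the penalties, and the support of $P$ as a list of labeled instances with their probabilities. The probabilities are rational and written in binary. The goal is to find an optimal classifier in $\mathcal A^{all}$.

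## 3 Why Should Prices Limit the Depth?

An optimal classifier must do at least as well as two simple rivals. One *stops* and answers at once. The other *skips* the current test and proceeds as if it had seen a particular outcome.

For a node $s$ and label $y$, let $G_y(s)$ be the expected penalty for answering $y$ at $s$, minus $V(s)$. This is zero at a leaf that answers $y$. At an internal node, it is the expectation of $G_y$ over the children, minus the cost of the test.

We use the following notation throughout. Let $v$ be an internal node whose test costs $c$. Let $v_1$ be either child, with conditional probability $w$ and value $W$. Let $v_0$ be the other child, with value $u$ and subtree $\alpha_0$. Let $\kappa$ be the largest total test cost on a branch of $\alpha_0$. Then

$$V(v)-W\;=\;c-(1-w)(W-u).\tag{1}$$

**Proposition 2** *In an optimal classifier, every node $s$ and label $y$ satisfy*
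$$0\le G_y(s)\le err_M-2V(s),\tag{2}$$
*and in particular $V(s)\le err_M/2$. At every internal node,*
$$c\le w\,(err_M+2\kappa-2W).\tag{3}$$

**Proof:** The expected penalties for the two immediate answers at $s$ sum to at most $err_M$, and each is at least $V(s)$. This gives (2).

Let $A$ be the expected cost of running $\alpha_0$ on the instances that reach $v_1$. Let $\bar A$ be the corresponding cost when all answers of $\alpha_0$ are reversed. Exactly one version errs on each instance, so $A+\bar A\le err_M+2\kappa$. Optimality at $v_1$ gives $\bar A\ge W$. Replacing the subtree at $v$ by $\alpha_0$ cannot help, so $c+wW\le wA$. These three inequalities give (3). ∎

Suppose that tests cost 1, that $err_M=R$, and that $v_0$ is a leaf. Then (3) says that the chance of continuing cannot be too small, and we obtain $V(v)\ge f(W)$, where

$$f(z)=1+\frac{z}{R-2z},\qquad f(z)-z=\frac{2z^2-(R+1)z+R}{R-2z}.\tag{4}$$

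The quadratic has discriminant $R^2-6R+1$, whose larger root is $R^*$. For $1\le R<R^*$, the value therefore falls by a definite amount at each such node, which can happen only boundedly often.

This argument covers decision lists. In a general tree, $\alpha_0$ can be cheap on its own instances yet expensive on the others, and then (3) is much weaker. Most of the work in the upper bound goes into showing that such subtrees do not lower the threshold.

## 4 The Threshold

### 4.1 Below the Threshold

A test always lowers the value *on average*. Our main structural result says that, up to the critical ratio, no individual outcome can raise it.

**Theorem 3** *Suppose the price ratio is at most $R^*$. If a node $v$ of an optimal classifier tests $x_i$, then each child $v_1$ of $v$ satisfies*
$$V(v)-V(v_1)\;\ge\;c_i-\frac{err_M}{R^*}\;\ge\;0.$$

**Corollary 4** *If $R<R^*$, then $D(R)\le\left(\tfrac12+\sqrt2\right)\dfrac{R}{R^*-R}$.*

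**Proof:** Rescale so that $err_M=R^*$. Each test then costs at least $1+\gamma$, where $\gamma=(R^*-R)/R$. On a branch with $k$ tests, the last internal node has value at least $1+\gamma$, and each earlier test lowers the value by at least $\gamma$. Hence $1+k\gamma\le V(\text{root})\le R^*/2$. ∎

### 4.2 At and Above the Threshold

Our lower bounds for binary attributes all start from one construction.

**Definition 5 (Line Task)** *A line task has points $\ell=0,\dots,d$, whose probabilities are proportional to positive weights satisfying $m_j\ge2m_{j+1}$. For $1\le j\le d$, attribute $x_j$ costs 1 and equals 1 exactly when $\ell<j$. Every error costs $R\ge1$. Unless stated otherwise, the labels alternate along the line. The* chain *tests $x_1,x_2,\dots$ until it has identified $\ell$, and then answers correctly.*

Any sequence of tests confines $\ell$ to an interval $[a,b]$. We use *weighted* costs, meaning that we do not divide by the total weight. Define

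$$M[a,b]=\sum_{\ell=a}^b m_\ell,\qquad C[a,b]=\sum_{j=a}^{b-1}M[j,b],\qquad N[a,b]=\sum_{\substack{a\le\ell\le b\\ \ell-a\text{ odd}}}m_\ell .$$

On $[a,b]$, the chain starting from $x_{a+1}$ has weighted cost $C[a,b]$. The point $a$ outweighs all the others together. So with alternating labels, the best immediate answer has weighted cost $R\,N[a,b]$.

**Proposition 6** *Suppose that on every interval with $a<b$, every immediate answer has weighted cost at least $C[a,b]+\eta$, where $\eta>0$. Then the weighted cost of every other classifier exceeds that of the chain by at least $\min\{\eta,m_d\}$.*

**Proof:** We show by induction on $b-a$ that the optimal cost on $[a,b]$ is $C[a,b]$, and that any first action other than the chain's loses at least $\min\{\eta,m_d\}$.

A test that is constant on the interval loses at least $m_d$, as does a wrong answer on a single point. Stopping on a longer interval loses at least $\eta$. Testing $x_j$, where $a<j\le b$, and continuing optimally exceeds $C[a,b]$ by

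$$M[a,b]+C[a,j-1]+C[j,b]-C[a,b]=\sum_{i=a}^{j-2}\bigl(m_i-M[j,b]\bigr).\tag{5}$$

This is zero for $j=a+1$. For larger $j$, each term is at least $m_d$, because $M[j,b]<m_{j-1}\le m_i/2$. This completes the induction. Now apply the claim at a node where a classifier first departs from the chain. ∎

**Proposition 7** *If $R\ge R^*$, then $D(R)=D_=(R)=\infty$.*

**Proof:** Take $m_j=q^j$ and write $h=b-a\ge1$. Summing geometric series gives

$$C[a,b]=m_a\left(\frac{1-q^h}{(1-q)^2}-\frac{hq^{h+1}}{1-q}\right),\qquad N[a,b]\ge m_a\frac{q(1-q^h)}{1-q^2}.\tag{6}$$

For $q=\sqrt2-1$ we have $R^*q/(1-q^2)=1/(1-q)^2$, so $R^*N[a,b]>C[a,b]$. By Proposition 6, the chain is the unique optimal classifier. Its depth $d$ is arbitrary. ∎

### 4.3 Approaching the Threshold

Corollary 4 has the correct order of growth. When all tests have the same price, the depth diverges more slowly.

**Theorem 8** *Let $\Delta=R^*-R$, with $0<\Delta<1/18$. Then*
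$$\frac1{10\Delta}\le D(R)\le\frac{12}{\Delta}\qquad\text{and}\qquad\frac1{\sqrt{2\Delta}}-1\le D_=(R)\le O\!\left(\frac1{\sqrt\Delta}\right).$$

The difference has a simple source. The value can fall slowly only when $\alpha_0$ makes at most one test and, in units of the cheapest test, $W-\kappa$ is close to $1+1/\sqrt2$. With equal prices, this confines slow progress to two narrow ranges of $W$. With a finely graded menu of prices, $\kappa$ can follow $W$ as it falls.

### 4.4 Consequences for Learning

Deep optimal classifiers need not be hard to find, so the structural threshold does not by itself locate a computational one. In fact the two coincide.

**Theorem 9** *Fix $R$.*

*(a) If $R<R^*$, then on tasks with price ratio at most $R$, the optimization problem is solvable in polynomial time, and $\mathcal A^{all}$ is PACT-learnable for every concept and distribution.*

*(b) Suppose $R\ge R^*$, every test costs 1, and every error costs $R$. Then the optimization problem is NP-hard. If $\mathcal A^{all}$ is PACT-learnable under every distribution, even just for concepts that are decision lists, then Set Cover with solution size $k$ has a randomized algorithm with running time $2^{O(k)}$ times a polynomial in the input size.*

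Set Cover is W[2]-hard when parameterized by $k$ [DF99]. A learner as in (b) would therefore give randomized fixed-parameter algorithms for all of W[2]. This holds however the learner represents its classifier.

## 5 Further Extensions

### 5.1 More Classes

Now allow any finite set of labels, with arbitrary penalties in $[0,err_M]$. We can no longer reverse the answers of a subtree, and the threshold changes.

**Theorem 10** *Consider binary attributes and arbitrarily many classes, and fix $R$.*

*(a) If $R<4$, then on tasks with price ratio at most $R$, every optimal classifier has depth at most $3R/(4-R)$, and the conclusions of Theorem 9(a) hold.*

*(b) If $R\ge4$, then the depth is unbounded, and the conclusions of Theorem 9(b) hold. A fixed number $J$ of classes suffices for unbounded depth whenever $R(1-2^{1-J})\ge4$.*

### 5.2 More Outcomes per Test

With two classes and $R<2$, guessing is cheaper than any test. If tests can have three outcomes, there is essentially no other range in which the depth is bounded.

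**Proposition 11** *With two classes and three-valued attributes, optimal classifiers have unbounded depth for every $R>2$.*

**Proof:** Use unit costs and penalties $R$, and choose $q\in(0,1)$ with $1/(1-q)<R/2$. Let the label $y$ be a fair bit. Independently choose $\ell\in\{1,\dots,d\}$ with probability proportional to $q^\ell$. Set $x_\ell=y$, and give every other attribute the value "?".

While only "?" has been seen, stopping costs $R/2$. If we test the remaining attributes in order, each reveals $y$ with conditional probability at least $1-q$, so the expected cost is at most $1/(1-q)$. An optimal classifier therefore continues until it sees $y$, which can take $d$ tests. ∎

### 5.3 Summary

Table 1 collects the results for binary attributes.

| Classes | Price ratio | Depth of optimal classifiers | Optimization | PACT-learning $\mathcal A^{all}$ |
|---|---|---|---|---|
| two | $R<3+2\sqrt2$ | bounded | polynomial | polynomial |
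| two | $R\ge3+2\sqrt2$ | unbounded | NP-hard | W[2]-hard |
| any number | $R<4$ | bounded | polynomial | polynomial |
| any number | $R\ge4$ | unbounded | NP-hard | W[2]-hard |

Table 1: Depth and complexity at a fixed price ratio. The W[2]-hardness is under randomized reductions.

## 6 Related Work

**Active classifiers:** The closest work is [GGR02], which supplies both the model and the algorithm used in our positive learning results. Its Proposition 14 bounds the average number of tests. Its Proposition 18 obtains an $\epsilon$-optimal classifier by truncating at a depth proportional to $1/\epsilon$, which leads to a learner exponential in $1/\epsilon$. Our depth bounds apply to exactly optimal classifiers and do not involve $\epsilon$.

Turney [Tur95] studies heuristics for combined test and error costs, and notes that a test dearer than the largest penalty is useless. Blanc, Lange and Tan [BLT20] approximate optimal priced query strategies under the uniform distribution. In recent work on feature acquisition, Rezvan *et al.* [RSW+26] give sample bounds under a hard budget, and Bingham [Bin26] relates hard budgets to prices for an information-gain objective. We know of no earlier work that determines when prices alone bound the depth.

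**Sequential analysis:** Whether a Bayes sequential procedure is *truncated* is a classical question. Ray [Ray65] gives sufficient conditions, and bounds on the maximum sample size, in terms of the given statistical model. Berk, Brown and Cohen [BBC81] prove exponential tail bounds on the stopping times of certain Bayes tests. Our condition involves only prices, is both necessary and sufficient, and allows an adaptive choice among arbitrarily dependent tests.

**Hardness:** Finding an error-free tree of minimum expected depth is NP-hard [HR76], and a version specified by Boolean formulas is #P-hard [ZLR26]. The reductions in [GGR02, Theorems 5 and 15] use price ratios that grow with the input. Ours works at the smallest ratio at which hardness is possible, assuming P $\ne$ NP. Encoding a set cover by the choice of tests is a standard idea; see [HJLT96].

**Other comparisons:** Rapidly decreasing weights are the usual way to force deep Huffman trees; see [KN76]. Our weights must also defeat every option to stop early. Recurrences whose roots turn complex at a critical parameter are familiar from competitive analysis, where $3+2\sqrt2$ also occurs as the optimal deterministic ratio for preemptive weighted matching [Bad11].

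## 7 Conclusions and Future Work

With binary tests and two classes, prices enforce a hard limit on testing exactly when each test costs more than $3-2\sqrt2\approx17.2\%$ of the largest penalty. In that range every outcome lowers the expected remaining cost, and the bounded-depth learner of [GGR02] competes with all active classifiers. With arbitrarily many classes, the corresponding figure is $25\%$.

Two refinements remain open. First, our bounds use only the larger of the two penalties, and we have not determined the full region of penalty *pairs* for which the depth is bounded. Second, for a fixed number $J\ge3$ of classes, Theorem 10 places the threshold between $4$ and $4/(1-2^{1-J})$, but does not give its value.

## A Proofs

Theorems 3 and 8 use the following lemma, stated in the notation of Section 3. Put $z^*=1+1/\sqrt2$ and
$$\Gamma=1-(1-w)(W-u),$$
so that (1) reads $V(v)-W=c-1+\Gamma$.

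**Lemma 12** *Suppose $err_M=R^*$ and every test costs at least 1. At any internal node of an optimal classifier:*

*(a) if $\alpha_0$ has depth at most 1, then $\Gamma\ge\min\{1,\ (W-\kappa-z^*)^2/3\}$;*

*(b) otherwise, $\Gamma\ge1/50$.*

**Proof:** We use the function $f$ of (4) with $R=R^*$. On $[0,R^*/2)$ it is increasing, and
$$f(z)-z=\frac{2(z-z^*)^2}{R^*-2z}\ge\frac{(z-z^*)^2}{3}.\tag{7}$$

*Part (a).* Every branch of $\alpha_0$ pays $\kappa$, so $u\ge\kappa$. Put $z=W-\kappa$. If $z\le0$, then $\Gamma\ge1$. Otherwise (3) gives $R^*-2z\ge1/w$. Hence $\Gamma\ge1-z+wz\ge f(z)-z$, and (7) applies.

*Part (b).* Put $L=R^*/2-1=1.91421\ldots$ If $W-u\le L-1$, then $\Gamma>0.08$. So assume that $W-u>L-1$.

Since $W\le R^*/2$, this gives $u<2$. A node with two internal children has value at least 2. Hence $v_0$ has one leaf child, answering $y$ say, and one internal child $s$. Let $a$ be the cost of the test at $v_0$, and let $\pi$ be the probability of $s$ given $v_0$. Let $u'=V(s)$, and let $\kappa'$ be the largest total test cost on a branch starting at $s$. Then $u\ge a+\pi u'$ and $\kappa=a+\kappa'$. Define
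$$\tau=R^*-2W+2(a-1)\ge0,\qquad B=2+2\kappa'\ge4.$$
We have $W-a=L-\tau/2$, so our assumption implies $\tau<2$.

Inequality (3) gives $w\ge1/(\tau+B)$. Also,
$$0\le G_y(v)=(1-w)\bigl(\pi G_y(s)-a\bigr)+wG_y(v_1)-c.$$
Applying (2) at $s$ and $v_1$, and using $a,c\ge1$, we get
$$(1-w)\,\pi\,(R^*-2u')\ge2-w-w\tau.$$
Call $\rho\in[0,\tfrac12]$ *admissible* if $\rho(R^*-2u')\le u'$. For any admissible $\rho$,
$$\begin{aligned}\Gamma&\ge1-(1-w)(W-a)+(1-w)\pi u'\\&\ge1-(1-w)(L-\tau/2)+\rho(2-w-w\tau).\end{aligned}$$
The last expression is affine in $w$. At $w=1$ it equals $1+\rho(1-\tau)\ge\frac12$. At $w=1/(\tau+B)$ it equals
$$\frac12-L+\rho+\frac\tau2+\frac{L+B/2+\rho(B-1)}{\tau+B}.$$
This increases with $\tau\ge0$, because the last numerator is at most $L+B<B^2/2$. Setting $\tau=0$, we obtain $\Gamma\ge\min\{\frac12,\Psi\}$, where
$$\Psi=1-L+2\rho+\frac{L-\rho}{2+2\kappa'}.$$
It remains to choose an admissible $\rho$ with $\Psi\ge1/50$.

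If $u'\ge1.41$, take $\rho=0.468$. Then $\Psi\ge1-L+2\rho>0.021$.

Suppose instead that $u'<1.41$. Any internal node $t$ of value less than 2 has a leaf child. If its other child $t'$ is internal and has conditional probability $p$, then (2), applied with the leaf's label, gives $p(R^*-2V(t'))\ge1$. Consequently
$$V(t)\ge1+pV(t')\ge f(V(t'))\ge V(t').$$
Applying this repeatedly from $s$ downward shows that the internal nodes of the subtree at $s$ form a path, with $k$ nodes say, all of value at most $u'$. Thus $\kappa'\le ku'$ and $u'\ge f^{k-1}(1)$. Since
$$f(1)>1.26,\qquad f(1.26)>1.38,\qquad f(1.38)>1.44,$$
we have $k\le3$. There are three cases.

- If $k=3$, then $u'>1.38$ and $\kappa'\le4.23$. The value $\rho=0.44$ is admissible and gives $\Psi>0.1$.
- If $k=2$, then $u'>1.26$ and $\kappa'\le2.82$. The value $\rho=0.38$ is admissible and gives $\Psi>0.04$.
- If $k=1$, write $u'=1+e$ with $e\ge0$. The value $\rho=0.261(1+e)$ is admissible, because $0.261(R^*-2)<1$. Since $1/(2+2\kappa')\ge1/(4+2e)\ge\frac14-\frac e8$,
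$$\Psi\ge1-\frac{3L}4+\frac{7\rho}4-\frac{Le}8\ge0.021+0.2e.$$

In every case $\Psi\ge1/50$. ∎

**Proof of Theorem 3:** Rescale so that $err_M=R^*$. Every test then costs at least 1, and Lemma 12 gives $\Gamma\ge0$. Hence $V(v)-W\ge c-1$, which is the claim in these units. ∎

The next lemma supplies deep line tasks slightly below the threshold.

**Lemma 13** *Let $d\ge3$ and $R^*-1/(2d^2)\le r\le R^*$. There are weights with $m_d=1$ and $2\le m_j/m_{j+1}\le5$ such that $rN[a,b]\ge C[a,b]$ for all $a<b$. For rational $r$, the weights are rational and computable in time polynomial in $d$ and the length of $r$.*

**Proof:** Define
$$U_{-1}=-1,\qquad U_0=0,\qquad U_{k+1}=(r-1)U_k-rU_{k-1}.$$
Put $\sigma_k=U_k-U_{k-1}$ for $k\ge0$. Put $\mu_0=1$, and $\mu_k=\sigma_k-\sigma_{k-1}$ for $k\ge1$. The weights are $m_j=\mu_{d-j}$.

*Ratios.* Let $g_k=\mu_{k+1}/\mu_k$. Then $g_0=r-1$ and $g_1=r(r-3)/(r-1)$ both lie in $(3,5)$. For $k\ge1$ we have $g_{k+1}=\psi(g_k)$, where $\psi(g)=r-1-r/g$ is increasing and less than 5 for $g>0$. Moreover,
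$$g-\psi(g)=\frac{(g-\sqrt r)^2}{g}+(1+2\sqrt r-r),\qquad 1+2\sqrt r-r\le R^*-r\le\frac1{2d^2}.$$
For $k\le d$, the number $g=\sqrt r-k/d^2$ exceeds $2.4-\frac13>2$, and therefore satisfies $\psi(g)\ge g-1/d^2$. By induction, $g_k\ge\sqrt r-k/d^2>2$ for $1\le k\le d$.

*Intervals ending at $d$.* We have $M[d-k,d]=\sigma_k$ and $C[d-k,d]=U_k$. For $k\ge1$,
$$N[d-k,d]+N[d-k+1,d]=\sigma_{k-1},\qquad U_k+U_{k-1}=r\sigma_{k-1}.$$
Since $N[d,d]=U_0=0$, induction gives $rN[a,d]=C[a,d]$ for all $a$.

*Other intervals.* Put $E[a,b]=rN[a,b]-C[a,b]$, and let $h=b-a\ge1$. Extending the interval from $b$ to $b+1$ increases $C$ by $m_b+(h+1)m_{b+1}$. If $h$ is odd, $N$ is unchanged, so $E$ falls by at least $m_b$. If $h$ is even, $E$ changes by
$$(r-h-1)m_{b+1}-m_b\le(r-5)m_{b+1}\le m_{b+1}.$$
The following extension cancels any such increase. If there is no following extension, then $m_b=(r-1)m_{b+1}$, and the change is already negative. Thus $E[a,b]\ge E[a,d]=0$. ∎

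**Proof of Theorem 8:** The bound $D(R)\le12/\Delta$ follows from Corollary 4. We prove the other three bounds in turn.

*Upper bound for equal costs.* Rescale so that $err_M=R^*$. The common test cost is then $c\ge1+\gamma$, where $\gamma=\Delta/R$. The values $V_0>V_1>\cdots$ along a branch lie in $[0,3]$, so at most 150 steps have $\Gamma\ge1/50$. By Lemma 12, every other step satisfies
$$|V_j-\zeta|<1,\qquad V_{j-1}-V_j\ge\gamma+(V_j-\zeta)^2/3$$
for some $\zeta\in\{z^*,z^*+c\}$.

Fix $\zeta$, and group its steps by $i=\lfloor|V_j-\zeta|/\sqrt\gamma\rfloor$. The values in group $i$ lie in two intervals of length $\sqrt\gamma$, and are at least $\gamma(1+i^2/3)$ apart. The group therefore has at most $2+2/(\sqrt\gamma\,(1+i^2/3))$ members. Summing over $0\le i\le1/\sqrt\gamma$ gives $O(1/\sqrt\gamma)$.

*Lower bound for equal costs.* Let $d=\lceil(2\Delta)^{-1/2}\rceil-1\ge3$ and $r=R^*-1/(2d^2)$, so that $r<R$. With the weights of Lemma 13, Proposition 6 applies with $\eta=R-r$. The unique optimal classifier has depth $d$.

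*Lower bound for general costs.* Let $d=\lceil1/(10\Delta)\rceil-1$ and $\lambda=1/(10d)$, so that $\lambda>\Delta$. Start from the line task with $m_j=q^j$ and $q=\sqrt2-1$. Draw a fair bit $s$ and a uniform $\xi\in[0,1]$, independently of each other and of $\ell$. Identify the labels with bits, and let the label be $s\oplus(\ell\bmod2)$.

Add attributes $z_0,\dots,z_d$. Attribute $z_j$ costs $c_j=1.1-\lambda j\ge1$, and differs from $s$ exactly when
$$\xi<3\lambda(j-\ell)^+/R.$$
Since $z_0=s$, the label is a function of the attributes. All the $z_j$ equal $s$ when $\xi\ge\nu$, where $\nu=0.3/R<0.06$.

First, an optimal classifier never buys a second $z$-attribute. Consider a node at which exactly one has been seen. The observed bit is independent of $(\ell,\xi)$. Let $U\le R/2$ be the optimal expected cost of the ordinary line task on the current interval. Treating the observed bit as $s$ costs at most $U+R\nu=U+0.3$. Buying another $z$-attribute costs at least $1+(1-\nu)U\ge U+0.85$, because conditional on $\xi\ge\nu$ the remaining problem is the ordinary line task.

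Next, complementing $s$ complements the label and every $z_j$, and preserves the distribution. We may therefore replace one subtree of a $z$-test by a copy of the other with its answers reversed. The two subtrees then make the same tests, so the $z$-test can be postponed until just before the answer. Neither change alters the cost or increases the depth.

The resulting classifier uses $x$-tests to reach an interval $[a,b]$, and then takes a *final action*. It either answers a constant, or buys one $z_j$ and answers $z_j$ or its complement. Abbreviate $M[a,b]$, $C[a,b]$, $N[a,b]$ to $M$, $C$, $N$. Following the chain and then buying $z_\ell$ makes no errors, and has weighted cost
$$\tilde C=C+\sum_{\ell=a}^b m_\ell c_\ell\le\left(\frac1{1-q}+1.1\right)M<\frac{RM}2 .$$
A constant answer errs on half the weight. The answer $z_j\oplus((a+1)\bmod2)$ errs on weight at least $(1-\nu)m_a\ge(1-\nu)(1-q)M>M/2$. Both therefore cost more than $\tilde C$.

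The cost of answering $z_j\oplus(a\bmod2)$, minus $\tilde C$, is
$$(RN-C)+\lambda\sum_{\ell=a}^b m_\ell(\ell-j)+3\lambda\sum_{\ell=a}^b(-1)^{\ell-a}m_\ell\,(j-\ell)^+ .$$
Put $t=(j-a)^+$. By (6), $RN-C\ge-\Delta N$. The first sum is at least $N-tM$. The second alternates with terms of nonincreasing size, so it is at least
$$t(1-q)m_a\ge t(1-q)^2M\ge tM/3.$$
The whole expression is thus at least $(\lambda-\Delta)N$.

So every final action costs at least $\tilde C$, and strictly more if $a<b$. The sum added to $C$ is additive over subintervals, so (5) also holds for $\tilde C$. The induction in Proposition 6 now shows that the transformed classifier follows the entire chain and then buys a $z$-attribute. Every optimal classifier therefore has depth at least $d+1\ge1/(10\Delta)$. ∎

**Proof of Theorem 9:** *Part (a).* By Corollary 4, there is a constant $k$ such that $\mathcal A^k$ contains an optimal member of $\mathcal A^{all}$. The result quoted in Section 2.1 gives the learner. Dynamic programming over the $O(n^k)$ partial instances with at most $k$ specified values solves the optimization problem.

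*Part (b).* An instance of Set Cover consists of a family $\mathcal S$ of subsets of a universe $Y$, and an integer $1\le k\le|\mathcal S|$. It is NP-hard to decide whether at most $k$ members cover $Y$ [GJ79].

Put $d=k+3$. Choose a multiple $r$ of $1/(4d^2)$ with $1/(4d^2)\le R^*-r\le1/(2d^2)$, and take the line task of Lemma 13. Replace each $x_j$ by attributes $x_{j,S}$, for $S\in\mathcal S$, which all equal $x_j$ on the line. Add attributes $g_T$ and $g_F$, which are 0 on the line.

A *chain* now chooses sets $S_1,\dots,S_d$ and uses $x_{j,S_j}$ as its $j$th test. Copies and constant attributes do not affect the proof of Proposition 6. So on the line, all chains have equal weighted cost, and every other classifier loses at least $1/(4d^2)$.

For each $e\in Y$ and $1\le i\le k+1$, create an *extra instance* with
$$x_{j,S}=\begin{cases}[e\in S]&\text{if }j<i,\\ [e\notin S]&\text{if }j=i\le k,\\ 1&\text{if }j>i\text{ and }i\le k,\\ 0&\text{if }j\ge i=k+1.\end{cases}$$
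Here brackets denote indicators. Include this instance twice: once with label $T$ and $(g_T,g_F)=(1,0)$, and once with label $F$ and $(g_T,g_F)=(0,1)$. Give each copy weight $\omega_i$, where
$$\omega_{k+1}=1,\qquad\omega_i=\omega_{i+1}+\sum_{j>i}\omega_j .$$
Note that $\sum_i\omega_i\le3^k$. The concept is the decision list that examines $g_T$, then $g_F$, and then follows any fixed chain.

Every chain errs on exactly half of the extra weight. To count its tests, fix $e$. Let $t$ be the first index $j\le k$ with $e\in S_j$, and let $t=k+1$ if there is none. On instance $(e,i)$ the chain makes $\min\{t,i\}+[t=i]$ tests, plus one more when $t=i=k+1$. The quantity
$$H(t)=\sum_i\omega_i\min\{t,i\}+\omega_t$$
does not depend on $t$, since $H(t+1)-H(t)=\sum_{i>t}\omega_i+\omega_{t+1}-\omega_t=0$. Hence the weighted cost of a chain is a constant plus twice the number of elements outside $S_1\cup\dots\cup S_k$.

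Let $\Omega$ be the total extra weight, and multiply the weights of the line by $4d^2((d+\lceil R\rceil)\Omega+2)$. A chain pays at most $(d+R)\Omega$ on the extra instances, so every non-chain now costs at least 2 more than every chain. It follows that any classifier within weighted cost 1 of optimal is a chain whose first $k$ sets cover as many elements as possible. We can read off those sets by running it on the point $\ell=d$.

All weights have polynomial length, so the optimization problem is NP-hard. Moreover, the total weight is $Z\le2^{O(k)}|Y|$. Given a PACT-learner, run it on samples from this explicit distribution with $\epsilon=1/Z$ and $\delta=1/4$, and check whether the resulting sets cover $Y$. This is the claimed randomized algorithm. ∎

**Proof of Theorem 10:** *Part (a).* Rescale so that $err_M=4$. Every test then costs at least $1+\gamma$, where $\gamma=(4-R)/R$. We show that $(1-w)(W-u)\le1$ at every internal node. By (1), each test then lowers the value by at least $\gamma$. As in Corollary 4, a branch with $k$ tests has $1+k\gamma\le4$, and the algorithms follow as in Theorem 9(a).

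Put $h=1/(1-w)>1$, and suppose for a contradiction that $W-u>h$. Skipping the test at $v$ cannot help, so $c+wW\le w(\kappa+4)$. Since $c\ge1$ and $1/w=h/(h-1)$, this gives
$$\kappa-u>h+\frac h{h-1}-4=\frac{(h-2)^2}{h-1}.\tag{8}$$
In particular $\kappa>u$, so $\alpha_0$ has depth at least 2.

For each leaf $t$ of $\alpha_0$, let $\pi_t$ be its probability given $v_0$, and let $\kappa_t$ be the total test cost from $v_0$ to $t$. Put $p_t=\pi_t(1-V(t)/4)\in[0,\pi_t]$ and $p=\max_tp_t\le1$. Then $u=\sum_t\pi_t\kappa_t+4(1-\sum_tp_t)$. Hence, for every $\theta\le4$,
$$u\ge\theta-p\sum_t(\theta-\kappa_t)^+.\tag{9}$$
Stopping at $v$ with the answer of a leaf that attains $p$ costs at most $4-4p/h$. On the other hand, $V(v)=c+u+w(W-u)>u+h$. Therefore
$$u+4\sqrt p\;\le\;u+h+4p/h\;<\;4.\tag{10}$$
We consider the three possible shapes of $\alpha_0$.

- *Depth at least 3.* Either there is one leaf at depth 1 and at most one at depth 2, or there are none at depth 1 and at most three at depth 2. So (9) with $\theta=3$ gives $u\ge3-3p$. By (10), $0<h-1<p(3-4/h)$. As $p\le1$, this implies $h+4/h<4$, which is impossible.

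- *Depth 2, four leaves.* Here $u\ge2$, so (10) gives $\sqrt p<1/2$. But (9) with $\theta=4$ gives $u\ge4-8p$, and then (10) gives $\sqrt p>1/2$.

- *Depth 2, three leaves.* Taking $\theta=2$ and $\theta=4$ in (9) gives $u\ge2-p$ and $u\ge4-7p$. By (10), $4/7<\sqrt p<2-\sqrt2$. Thus $0.325<p<0.35$ and $u<12/7$. Inequality (10) also gives $h+1.3/h<2.35$, so $h<3/2$. Now (8) yields $\kappa>u+\frac12>2.15$. Both leaves at depth 2 have $\kappa_t=\kappa$, so (9) with $\theta=2.15$ gives $u\ge2.15-1.15p>1.74$. This contradicts $u<12/7$.

*Part (b).* Take the line task with $m_j=2^{d-j}$, and give every point its own label. By (6),
$$C[a,b]=4\,(M[a,b]-m_a)-(b-a)\,m_b.$$
The best immediate answer costs $R\,(M[a,b]-m_a)$. So for $R\ge4$, Proposition 6 applies with $\eta=1$, and the depth is unbounded.

For hardness, use this line in the proof of Theorem 9(b), with $T$ and $F$ as two additional labels. Every chain now errs on all of the extra weight, and the rest of that proof is unchanged.

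Finally, suppose point $\ell$ has label $\ell\bmod J$. The best immediate answer on $[a,b]$ is the label of $a$. Each later point $\ell$ with this label has $2^{1-J}$ times the weight of the point $\ell-J+1>a$. The error weight is therefore at least $(1-2^{1-J})(M[a,b]-m_a)$, and Proposition 6 applies whenever $R(1-2^{1-J})\ge4$. ∎

## References

[Bad11] A. Badanidiyuru Varadaraja. Buyback problem: Approximate matroid intersection with cancellation costs. In *ICALP*, 2011.

[BBC81] R. H. Berk, L. D. Brown, and A. Cohen. Properties of Bayes sequential tests. *Annals of Statistics*, 9(3):678–682, 1981.

[Bin26] J. Bingham. The Lagrangian structure of cost-penalized active feature acquisition. arXiv:2610.21919, 2026.

[BLT20] G. Blanc, J. Lange, and L.-Y. Tan. Query strategies for priced information, revisited. arXiv:2010.11381, 2020.

[DF99] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

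[GGR02] R. Greiner, A. J. Grove, and D. Roth. Learning cost-sensitive active classifiers. *Artificial Intelligence*, 139(2):137–174, 2002.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[HJLT96] T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation*, 126(2):114–122, 1996.

[HR76] L. Hyafil and R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.

[KN76] G. O. H. Katona and T. O. H. Nemetz. Huffman codes and self-information. *IEEE Transactions on Information Theory*, 22(3):337–340, 1976.

[Ray65] S. N. Ray. Bounds on the maximum sample size of a Bayes sequential procedure. *Annals of Mathematical Statistics*, 36(3):859–878, 1965.

[RSW+26] R. Rezvan, V. Schütz, H. Wu, L. Aronsson, and M. Haghir Chehreghani. Active feature acquisition with incomplete training data. arXiv:2609.32325, 2026.

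[Tur95] P. D. Turney. Cost-sensitive classification: Empirical evaluation of a hybrid genetic decision tree induction algorithm. *Journal of Artificial Intelligence Research*, 2:369–409, 1995.

[ZLR26] X. Zong, T. Lehtonen, and J. Rintanen. Cost-optimal decision diagrams for stochastic Boolean function evaluation. arXiv:2606.24672, 2026.
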